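# Second-order cost and optimal safety stocks in Markovian re-entrant lines with generic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative value function $h$ of an optimally scheduled re-entrant line is known to be asymptotic to the value function $J$ of its fluid model. We identify the next term. The line is exponential and has load below one at each station. The cost is the total population, or any positive linear cost whose equal coefficients are consecutive. For rates outside an explicitly described null set we prove that, uniformly as $|x|\to\infty$,
$$h(x)=J(x)+\kappa(x)\log|x|+O\big(|x|+\kappa(x)\sqrt{\log|x|}\,\big).$$
The coefficient $\kappa$ is homogeneous of degree one. It is the integral, along an optimal fluid trajectory, of the value of a finite-dimensional safety-stock program. Under the same assumptions, the solutions of this program give the logarithmic stocks held by an optimal policy. The restriction on the rates cannot be removed altogether.

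## 1. Introduction

In a re-entrant line all customers follow one route, which may return several times to the same station. The average-cost scheduling problem for such a network is solved in principle by a relative value function $h$, but $h$ can be computed only for very small models. Meyn [Mey97a, Theorem 5.2], [Mey97b] proved that the optimal policy is also optimal on the fluid scale, and that $h$ is approximated by the fluid cost. With $J$ denoting the fluid value function, the approximation reads
$$h(x)=J(x)+o(|x|^2).\tag{1.1}$$
Extensions to more general networks appear in [Mey01, Mey08]. Tracking policies that attain the fluid cost to first order were constructed in [Bäu00, Mag00].

The estimate (1.1) does not distinguish among the many policies with an optimal fluid limit. A fluid station can work at full rate from an empty buffer, whereas a real station needs a safety stock, and the cost of that stock is hidden in the error term. Logarithmic stocks have been used to obtain asymptotic optimality or logarithmic regret in heavy traffic [BW01, Mey03, Mey05]. The work closest to ours is that of Gajrat, Hordijk and Ridder [GHR03]. For a controlled tandem queue, they sought the fluid-optimal policy with the smallest second-order term, and related this problem to large deviations of a random walk. We know of no published determination of the second-order term for a general re-entrant line.

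This paper gives one. The number of buffers, the number of stations and the route are arbitrary, and the load is fixed. Under assumptions (A1)–(A4) below, which for the total-population cost hold at almost every stabilizable rate vector, we prove the following.

- **i:** The error in (1.1) equals $\kappa(x)\log|x|$, up to $O(|x|+\kappa(x)\sqrt{\log|x|})$, with an explicit coefficient $\kappa$. The lower bound holds against all policies.
- **ii:** A combinatorial test on an optimal fluid trajectory decides whether $\kappa(x)=0$. When it is zero, the error is $O(|x|)$.
- **iii:** Consider the buffers that the fluid solution serves, keeps empty, and charges a positive price for filling. Under an optimal policy their contents, divided by $\log|x|$, concentrate on the solutions of an explicit convex program.

The three-buffer line of [Mey97a, §6] provides an illustration. Station one serves buffers 1 and 3, station two serves buffer 2, the mean service times satisfy $m_2>m_1+m_3$, and the cost is the total population. Along rays $x=(x_1,0,x_3)$ with $x_3/x_1$ positive and below a threshold, we obtain
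$$h(x)-J(x)\sim\frac{m_1m_2\,x_3}{(m_2-m_1-m_3)\log(m_2/m_1)}\,\log|x|.$$
While buffer 3 drains, an optimal policy keeps about $\log|x|/\log(m_2/m_1)$ customers in buffer 2. A logarithmic stock was suggested by the experiments in [Mey97a, §7].

Section 2 describes the model and Section 3 states the results. Section 4 constructs prices for the fluid model. These are used for the upper bound in Section 5 and for the lower bound in Section 6. Examples follow in Section 7, and open questions in Section 8.

## 2. The Network and Its Fluid Model

We use the model of [Mey97a, §2]. There are $d$ stations and $K$ buffers. Customers arrive to buffer 1 at rate $\mu_0=\lambda$ and visit the buffers in order. Buffer $i$ is served at station $s(i)$ at exponential rate $\mu_i=1/m_i$. Time is scaled so that $\sum_{i=0}^K\mu_i=1$.

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Vectors indexed by a set of buffers or stations are extended by zero, in particular to the indices $0$ and $K+1$. The one exception is that every control has $a_0=1$. Put $\xi^i=e^{i+1}-e^i$, with $e^0=e^{K+1}=0$, and let
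$$U=\Big\{a\in\mathbb R_+^K:\sum_{i:s(i)=\sigma}a_i\le1\ \text{ for each station }\sigma\Big\}.$$
At a state $y\in\mathsf X=\mathbb Z_+^K$, the action set $\mathcal A(y)$ consists of the 0–1 vectors $a\in U$ with $a_i=0$ whenever $y_i=0$. The queue-length process $\Phi$ has generator
$$\mathcal D_af(y)=\sum_{i=0}^K\mu_ia_i[f(y+\xi^i)-f(y)].$$
The cost rate is $c\cdot y$. We assume the following.

- **(A1)** $\rho_\sigma=\lambda\sum_{i:s(i)=\sigma}m_i<1$ for every $\sigma$.
- **(A2)** Each $c_i$ is positive, and if $c_i=c_j$ with $i<j$, then $c_i=c_{i+1}=\dots=c_j$.

Condition (A2) covers the cost $|y|$ of [Mey97a], all positive monotone cost vectors, and almost every positive $c$. The average cost optimality equation is
$$\min_{a\in\mathcal A(y)}[c\cdot y+\mathcal D_ah(y)]=\eta,\qquad y\in\mathsf X.\tag{2.1}$$
It is the same for the continuous-time network and for the sampled chain with kernel $I+\mathcal D_a$. We work in continuous time, and by an *optimal policy* we mean a stationary policy attaining the minimum in (2.1).

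**Proposition 2.1.** *Equation (2.1) has a solution in which $\eta\ge0$, $h$ is nondecreasing in each coordinate, and $0\le h(y)\le C|y|^2$. Any such solution satisfies*
$$c\cdot y+\sum_{i=0}^K\mu_ia_i\big[h((y+\xi^i)^+)-h(y)\big]\ge0,\qquad y\in\mathsf X,\ a\in U.\tag{2.2}$$

*Proof.* We follow the vanishing discount method of [Sen89]. If $f$ is nondecreasing, then $\min_{\mathcal A(y)}(f+\mathcal D_af)(y)$ is unchanged when we minimize over all of $U$ and replace $y+\xi^i$ by $(y+\xi^i)^+$. This gives (2.2). It also shows that the dynamic programming operator preserves monotonicity, so the discounted value functions $V_\varrho$ of the sampled chain are nondecreasing.

Under last buffer-first served, the expected cost up to the first emptying time is at most $C|y|^2$ [Mey97a, §3, Theorem 3.2]. Hence $0\le V_\varrho(y)-V_\varrho(0)\le C|y|^2$. Moreover $(1-\varrho)V_\varrho(0)=\varrho\lambda(V_\varrho(e^1)-V_\varrho(0))$ is bounded. A subsequential limit as $\varrho\uparrow1$ solves (2.1). □

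From now on $h$ is any such solution. For the cost $|y|$, the limits of value iteration in [Mey97a, §4] are of this kind, and their minimizing actions may be taken non-idling. They agree up to a constant with the limit $h'$ of policy iteration in [Mey97a, Theorem 5.2].

To see this, note that $h-h'$ has quadratic growth and is subharmonic under the non-idling policy attaining the minimum for $h'$. Under that policy the sampled chain has finite expected cost up to its emptying time $\sigma_0$. Since emptying takes at least $|\Phi(k)|$ further steps,
$$\mathsf E[|\Phi(k)|^2;\sigma_0>k]\le2\,\mathsf E\sum_{k\le j<\sigma_0}|\Phi(j)|\to0 .$$
Optional stopping gives $h-h'\le h(0)-h'(0)$, and the reverse inequality is symmetric.

The fluid velocity is $v(a)=\sum_{i=0}^K\mu_ia_i\xi^i$, so that $v_i(a)=\mu_{i-1}a_{i-1}-\mu_ia_i$. For $x\in\mathbb R_+^K$,
$$J(x)=\inf\Big\{\int_0^\infty c\cdot\phi(t)\,dt:\ \phi(0)=x,\ \dot\phi=v(u),\ u(t)\in U,\ \phi(t)\ge0\Big\}.$$
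With a control $u\in U$ we associate its *active* buffers, *regulated* buffers and *saturated* stations:
$$A=\{i\ge1:u_i>0\},\qquad R=\{i\in A:v_i(u)=0\},\qquad\Sigma=\Big\{\sigma:\sum_{s(i)=\sigma}u_i=1\Big\}.$$
Let $G(u)$ be the smallest face of $U$ containing $u$. It consists of the $a\in U$ that vanish off $A$ and saturate $\Sigma$. Define $B_u:\mathbb R^A\to\mathbb R^R\times\mathbb R^\Sigma$ by
$$B_u\chi=\Big((\mu_{i-1}\chi_{i-1}-\mu_i\chi_i)_{i\in R},\ \big(\textstyle\sum_{s(i)=\sigma}\chi_i\big)_{\sigma\in\Sigma}\Big).$$
We call $u$ *basic* if $B_u$ is one-to-one. A basic control is determined by $(A,R,\Sigma)$, so there are finitely many.

A *segment* is a set $\{i,\dots,j\}$ of consecutive buffers. For $\beta\in\mathbb R^d$, a segment is *$\beta$-balanced* if it visits a station with $\beta_\sigma\ne0$ and
$$\sum_{l=i}^jm_l\beta_{s(l)}=c_i-c_{j+1}.$$
Our last two assumptions exclude coincidences among the rates. The first is akin to the general position hypothesis of [Wei08].

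- **(A3)** $B_u$ is onto for every $u\in U$.
- **(A4)** For every $\beta$, any family of disjoint $\beta$-balanced segments has at most $|\operatorname{supp}\beta|$ members.

**Proposition 2.2.** *For a fixed route and cost vector, (A3) and (A4) hold for Lebesgue almost every value of $(\lambda m_1,\dots,\lambda m_K)$.*

*Proof.* Both conditions are invariant under a change of time scale, so take $\lambda=1$. Fix a triple $(A,R,\Sigma)$. The flows $f_i=\mu_iu_i$ of a control with this triple satisfy
$$f_{i-1}=f_i\quad(i\in R),\qquad\sum_{s(i)=\sigma}m_if_i=1\quad(\sigma\in\Sigma),$$
and $B_u$ is the linear part of this system. The equations of the first group are linearly independent. Replacing $m_i$ by $m_i/t_{s(i)}$ preserves the rank, and is equivalent to replacing the right sides of the second group by $t_\sigma$. If the rank is deficient, the system is therefore solvable only for $t$ in a hyperplane. Fubini's theorem shows that (A3) fails on a null set.

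For (A4), fix a support $\Sigma_1$ and $|\Sigma_1|+1$ disjoint segments, each with a chosen buffer $l$ such that $s(l)\in\Sigma_1$. The balance equations express the chosen $m_l$ as smooth functions of the other $m_i$ and of the $|\Sigma_1|$ nonzero entries of $\beta$. Thus $m$ lies in a smooth image of an open subset of $\mathbb R^{K-1}$. There are finitely many choices. □

## 3. The Second-Order Expansion

Assumptions (A1)–(A4) are in force through Section 6. Let $u$ be basic, so that $B_u$ is invertible. There is then a unique pair $(\nu,\beta)\in\mathbb R^R\times\mathbb R^\Sigma$ satisfying
$$(c_i-\nu_i)-(c_{i+1}-\nu_{i+1})=m_i\beta_{s(i)},\qquad i\in A,\tag{3.1}$$
because after multiplication by $\mu_i$ this is a linear system for $(\nu,-\beta)$ with matrix $B_u^{\mathsf T}$. The number $\nu_i$ will be the cost rate of holding one customer in the regulated buffer $i$. Put $P=\{i\in R:\nu_i>0\}$.

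For $\theta\in\mathbb R^R$ define
$$\Lambda_a(\theta)=\sum_{i=0}^K\mu_ia_i\big(e^{\theta_i-\theta_{i+1}}-1\big),\qquad\Lambda(\theta)=\min_{a\in G(u)}\Lambda_a(\theta).$$
The *safety-stock program* for $u$ is
$$k(u)=\min_{\alpha\in\mathcal S}\ \nu\cdot\alpha,\qquad\mathcal S=\{\alpha\in\mathbb R_+^P:\ \theta\cdot\alpha\ge1\text{ for all }\theta\in\mathbb R_+^P\text{ with }\Lambda(\theta)>0\}.\tag{3.2}$$
The set $\mathcal S$ is closed and convex, and it is nonempty by Lemma 3.3(i) below. Hence the minimum is attained. If $P$ is empty, then $k(u)=0$.

A *basic plan* from $x$ is an optimal fluid control that uses basic controls $u^1,\dots,u^N$ on consecutive intervals $[t_{j-1},t_j]$, where $t_0=0$ and $t_N=T$ is the first time that $\phi=0$. Proposition 4.1 shows that one always exists. Define
$$\kappa(x)=\sum_{j=1}^N(t_j-t_{j-1})\,k(u^j).\tag{3.3}$$

**Theorem 3.1.** *Suppose that (A1)–(A4) hold. There is a constant $C$ with the following properties.*

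- **i:** *The value $\kappa(x)$ does not depend on the basic plan. It is positively homogeneous of degree one, and $0\le\kappa(x)\le C|x|$.*
- **ii:** *For every $x\in\mathbb R_+^K$ with $|x|\ge3$,*
$$-C\big(|x|+\kappa(x)\log\log|x|\big)\le h(\lfloor x\rfloor)-J(x)-\kappa(x)\log|x|\le C\big(|x|+\kappa(x)\sqrt{\log|x|}\big).$$
- **iii:** *For a basic control $u$, we have $k(u)>0$ if and only if some saturated station has all of its active buffers in $P$.*

The second result describes the optimal policy on a scale that fluid limits do not resolve.

**Theorem 3.2.** *Suppose that (A1)–(A4) hold. Fix $x\in\mathbb R_+^K$ with $|x|=1$, a basic plan from $x$, and one of its intervals $[t_{j-1},t_j]$. Run an optimal policy from $\lfloor nx\rfloor$, and let $t$ be an independent time, uniform on $[nt_{j-1},nt_j]$. With $P=P(u^j)$, the distance from $\Phi_P(t)/\log n$ to the set of minimizers of (3.2) for $u^j$ tends to zero in probability as $n\to\infty$.*

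Below, $C$ and $\delta$ denote large and small positive constants whose values may change. They depend only on the network, on the constant in Proposition 2.1, and on a bound for the number of intervals in the plan. Subscripted constants are fixed once chosen.

**Lemma 3.3.** *There is $\delta_0\in(0,1)$ such that for each basic $u$ and all $\theta,\theta'\in\mathbb R^R$:*

- **i:** *$\Lambda(\theta)\le-\delta_0|\theta|$ if $|\theta|\le\delta_0$;*
- **ii:** *$\Lambda(t\theta)\le t\Lambda(\theta)-\delta_0t(1-t)\min(1,|\theta|^2)$ for $0\le t\le1$;*
- **iii:** *$\Lambda(\theta+\theta')\le\Lambda(\theta)+2|\theta'|$ if $\Lambda(\theta)\le0$ and $|\theta'|\le1$.*

*Proof.* By (A3), the set $v_R(G(u))$ contains a ball about the origin. So some $a\in G(u)$ satisfies
$$\sum_i\mu_ia_i(\theta_i-\theta_{i+1})=-\theta\cdot v(a)\le-\delta|\theta|.$$
Taylor expansion gives (i). For $\theta\neq0$, the same inequality provides $j\in A\cup\{0\}$ with $\theta_j-\theta_{j+1}\le-\delta|\theta|$.

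Now let $a$ be a vertex of $G(u)$ attaining $\Lambda(\theta)$. If $j=0$, put $i=0$. Otherwise, since the minimization separates over stations, $a$ serves a buffer $i$ at station $s(j)$ with
$$\mu_i(e^{\theta_i-\theta_{i+1}}-1)\le\mu_j(e^{\theta_j-\theta_{j+1}}-1).$$
In both cases $a_i=1$ and $\theta_i-\theta_{i+1}\le-\delta\min(1,|\theta|)$. The quantity $te^w+1-t-e^{tw}$ is nonnegative for all $w$, and is at least $t(1-t)\min(1,w^2)/(2e)$ for $w\le0$. Applying this termwise to $\Lambda_a$ gives (ii).

Finally, if $\Lambda_a(\theta)\le0$, then
$$\sum_i\mu_ia_ie^{\theta_i-\theta_{i+1}}\le1.\tag{3.4}$$
Hence $\Lambda_a(\theta+\theta')\le\Lambda_a(\theta)+e^{|\theta'|}-1$, which gives (iii). □

*Proof of Theorem 3.1(iii).* Suppose that a saturated station has all its active buffers in $P$. Take $\theta_i=t(K+1-i)$ on $P$. Then $\theta_i-\theta_{i+1}\ge t$ for $i\in P$, so $\Lambda(\theta)>0$ for large $t$. Thus $0\notin\mathcal S$ and $k(u)>0$.

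Otherwise, let $a$ serve an active buffer outside $P$ at every saturated station, and idle elsewhere. Then $a\in G(u)$ and $\Lambda_a\le0$ on $\mathbb R_+^P$, so $k(u)=0$. □

## 4. Prices for the Fluid Model

Piecewise constant solutions and duality for continuous linear programs are treated in [Pul95, Wei08, SW15], and the convexity in time of an optimal fluid cost is discussed in [Mey08]. We need estimates uniform in $x$ and a particular dual solution, so we give direct proofs.

**Proposition 4.1.** *There are constants $N_0,L_0,C$ such that every $x$ has a basic plan with $N\le N_0$. Every basic plan has $T\le C|x|$. It also admits a Lipschitz function $p$ with $p(T)=0$ such that, almost everywhere on $[0,T]$:*

- **i:** *$0\le c_i+\dot p_i\le L_0$, and $c_i+\dot p_i=0$ when $\phi_i>0$;*
- **ii:** *$u(t)$ minimizes $p(t)\cdot v(a)$ over $a\in U$.*

*Proof.* We replace the state constraint by a penalty. Fix $L_0>\max c_i$ and a horizon $T'$, both to be chosen, and let $\psi(y)=c\cdot y+L_0|y^-|$.

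Consider $\int_0^{T'}(c-\pi)\cdot\phi\,dt$, where $\phi=x+\int v(u)$ is unconstrained, $u(t)\in U$, and $\pi(t)\in[0,L_0]^K$. This functional is affine and weakly continuous in each of $u$ and $\pi$, which range over weakly compact convex subsets of $L^2$. The minimax theorem provides $\pi$ that forms a saddle point with every minimizer $u$ of $\int_0^{T'}\psi(\phi)\,dt$.

Put $p(t)=\int_t^{T'}(c-\pi)$. The functional equals $p(0)\cdot x+\int p\cdot v(u)$, so (ii) holds. Also, almost everywhere, $\pi_i=0$ where $\phi_i>0$ and $\pi_i=L_0$ where $\phi_i<0$.

Let $f(t)=\psi(\phi(t))$ for a minimizer. Replacing $u$ by its average on $[t,t']$ shows that
$$\int_t^{t'}f\le\tfrac12(t'-t)(f(t)+f(t')).$$
As this holds on every interval, $f$ is convex. By (A1) the control $\bar u=(\lambda m_i)$ is interior to $U$, and $v(\bar u)=0$. Thus $v(U)$ is a neighborhood of zero, and from any state one can move straight to the origin. Comparison with this path shows that $f$ decreases strictly while positive, and stays at zero once it arrives there. Since $x\ge0$, we have $f(t)\ge c\cdot\phi(t)\ge f(0)-C_0t$, where $C_0=\max_U|c\cdot v|$. By convexity, $-C_0\le\dot f\le0$.

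Let $\Pi_t$ be the set of minimizers $a$ in (ii) that satisfy $v_i(a)=0$ whenever $\phi_i(t)=0$. For almost every $t$ it contains $u(t)$. It belongs to a finite family of polytopes that does not depend on $x$, $L_0$ or $T'$.

For $a\in\Pi_t$, the nonnegative function $t'\mapsto p(t')\cdot v(a)-\min_Up(t')\cdot v$ vanishes at $t$. Differentiating, we find that $\dot p(t)\cdot v(a)$ is constant on $\Pi_t$ for almost every $t$. Therefore
$$\dot f(t)=c\cdot v(a)-L_0\sum_{i:\phi_i(t)<0}v_i(a),\qquad a\in\Pi_t.$$
At the vertices of our polytopes, the nonzero values of $|c\cdot v(a)|$ and of the absolute partial sums $|\sum v_i(a)|$ are bounded below by some $\delta>0$. Choose $L_0>2C_0/\delta$. The sum in the display must then vanish at every vertex of $\Pi_t$, and hence at $u(t)$. It follows that $|\phi^-|$ is constant, so $\phi\ge0$.

Moreover $\dot f$ takes values in a fixed finite set, whose nonzero members are at most $-\delta$. So $f$ is piecewise affine with boundedly many pieces. If we take $T'>c\cdot x/\delta$, then $f$ reaches zero at a time $T\le c\cdot x/\delta$.

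The penalized minimum therefore equals $J(x)$, and every optimal fluid control is a minimizer of the penalized problem. After time $T$ the control is the interior point $\bar u$, which forces $p=0$.

It remains to construct a basic plan. Average the control over each affine piece of $f$. This preserves feasibility and cost. If $u$ is one of the resulting constant controls, consider the polytope
$$\{a\in G(u):\ v_i(a)v_i(u)\ge0\text{ for all }i,\ \ v_i(a)=0\text{ whenever }v_i(u)=0\}.$$
Its vertices are basic, because a point $a$ can be moved within it in both directions along any vector in $\ker B_a$. Write $u$ as a convex combination of at most $K+1$ vertices. Use these in succession, for the corresponding fractions of time, in order of increasing $c\cdot v(a)$. Each coordinate of $\phi$ is monotone between its old endpoints, so the path is feasible. The cost lies below its old chord, so the path is optimal. □

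Call Lipschitz functions $p:[0,T]\to\mathbb R^K$ and $z:[0,T]\to\mathbb R_+^d$ a *price system* if $p(T)=0$, $z(T)=0$, and
$$\bar\nu:=c+\dot p\ge0,\qquad r_i:=m_iz_{s(i)}+p_{i+1}-p_i\ge0.$$
Define
$$g(t,a)=\sum_{i=1}^K\mu_ia_ir_i+\sum_\sigma z_\sigma\Big(1-\sum_{s(i)=\sigma}a_i\Big),\qquad\Psi(t,y)=p(t)\cdot y+\int_t^T\Big(\lambda p_1-\sum_\sigma z_\sigma\Big).$$
Then $g\ge0$ on $U$, $\Psi(T,\cdot)=0$, and $p\cdot v(a)=\lambda p_1-\sum_\sigma z_\sigma+g(t,a)$. Hence
$$\partial_t\Psi(t,y)+p\cdot v(a)+c\cdot y=\bar\nu\cdot y+g(t,a).\tag{4.1}$$
In particular, every fluid trajectory from $x$ satisfies
$$\int_0^Tc\cdot\phi\,dt=\Psi(0,x)+\int_0^T\big(\bar\nu\cdot\phi+g(t,u)\big)\,dt.\tag{4.2}$$

**Proposition 4.2.** *The intervals of a basic plan can be subdivided into at most $2^KN$ pieces so that there is a price system, affine on each piece, with $|\dot p|\le C$ and $\Psi(0,x)=J(x)$. On a piece with control $u$:*

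- **i:** *$r_i=0$ for $i\in A$, and $z_\sigma=0$ for $\sigma\notin\Sigma$;*
- **ii:** *if $\bar\nu_i>0$, then $\phi_i=0$ and $r_i=0$ throughout the piece;*
- **iii:** *$\bar\nu_R=\nu(u)$ and $\dot z=-\beta(u)$;*
- **iv:** *$\partial_t\Psi(t,y)=\dot p\cdot(y-\phi(t))$.*

*Proof.* Replace the function $p$ of Proposition 4.1 by its linear interpolation between the times $t_j$. Both of its properties are preserved, since $u^j$ is a minimizer at the two ends of its interval, and each $\phi_i$ is either identically zero or positive inside that interval. Put
$$z_\sigma=\max\Big(0,\max_{s(i)=\sigma}\mu_i(p_i-p_{i+1})\Big).$$
On the $j$th interval this equals $\sum_{s(i)=\sigma}\mu_iu_i^j(p_i-p_{i+1})$, so it is affine. We have a price system for which the last integral in (4.2) vanishes along the plan.

Next define, for $i=K,\dots,1$,
$$\hat p_i(t)=\min_{t\le t'\le T}\big[c_i(t'-t)+m_iz_{s(i)}(t')+\hat p_{i+1}(t')\big].$$
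The function $\hat p_i(t)+c_it$ is a running minimum from the right. It is nondecreasing, and it increases only where the minimum is attained at $t'=t$. Each step of the recursion at most doubles the number of affine pieces, and the slopes remain bounded. So $(\hat p,z)$ is a price system satisfying $\bar\nu_ir_i=0$.

Backward induction gives $\hat p\ge p$, so $\Psi(0,x)$ has not decreased. By (4.2), the last integral there still vanishes. Rename $\hat p$ as $p$. Then (i) and (ii) follow.

For (iii), let $i\in A$. If $\bar\nu_i>0$ or $\bar\nu_{i+1}>0$, the corresponding buffer has zero velocity and positive flow, so it belongs to $R$. Differentiating $r_i=0$ therefore shows that $(\bar\nu_R,-\dot z)$ solves (3.1).

For (iv), the continuous function $c\cdot\phi+\lambda p_1-\sum z_\sigma$ vanishes at $T$. On each piece it equals $c\cdot\phi+p\cdot v(u)$, whose derivative is $\bar\nu\cdot v(u)=0$. So it vanishes identically. Since $\dot p\cdot\phi=-c\cdot\phi$, we obtain (iv). □

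Assumptions (A2) and (A4) enter through the next lemma. Call $\{i,\dots,j\}$ a *block* of $u$ if $i\in A\setminus R$, the buffers $i+1,\dots,j$ lie in $R$, and $j+1\notin R$.

**Lemma 4.3.** *Let $u$ be basic, and put $\beta=\beta(u)$ and $\Sigma_1=\operatorname{supp}\beta$.*

- **i:** *No segment disjoint from $A$ is $\beta$-balanced.*
- **ii:** *Every station in $\Sigma\setminus\Sigma_1$ has a buffer in $A\setminus P$.*

*Proof.* Blocks are disjoint subsets of $A$. If the $R$-components of $B_u\chi$ vanish, then $\mu_l\chi_l$ is constant on each block and zero outside the blocks. By (A3), every $\Sigma'\subset\Sigma$ is therefore visited by at least $|\Sigma'|$ blocks.

Summing (3.1) shows that each block visiting $\Sigma_1$ is $\beta$-balanced. By (A4) there are exactly $|\Sigma_1|$ such blocks, and no balanced segment is disjoint from all of them. This proves (i).

For $\sigma\in\Sigma\setminus\Sigma_1$, apply the count to $\Sigma_1\cup\{\sigma\}$. Some block $\{i,\dots,j\}$ visits $\sigma$ and avoids $\Sigma_1$. By (3.1), $c_l-\nu_l$ is constant for $i\le l\le j+1$. Since $\nu_i=\nu_{j+1}=0$, we get $c_i=c_{j+1}$. By (A2), $\nu$ vanishes on the block. □

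## 5. The Upper Bound

Fix $x$, a basic plan, and the prices of Proposition 4.2. Write $n=|x|$ and $\ell=\log n$. We may assume that $n$ is large. Note that $|p|\le Cn$.

We use an auxiliary process $Y$ that jumps from $y$ to $(y+\xi^i)^+$ at rate $\mu_ia_i$, where $a\in U$ is unrestricted. A service at an empty buffer thus *inserts* a customer. We also allow customers to be inserted at a fixed time. Then
$$Y(t)=Y(0)+\int_0^tv(a)\,dt'+M(t)+I(t),$$
where $I$ counts insertions and $M$ is a martingale with bounded jumps and bounded jump rate. The standard maximal and exponential bounds give
$$\mathsf E\sup_{t'\le t}|M(t')|^2\le Ct,\qquad\mathsf P\Big\{\sup_{t'\le t}|M(t')|\ge\epsilon t\Big\}\le Ce^{-\delta\epsilon^2t}\quad(0<\epsilon\le1).$$

Put $D=h-\Psi$. An insertion cannot decrease $h$, and it changes $\Psi$ by at most $Cn$. By (2.2), (4.1) and Dynkin's formula, for any stopping time $\zeta\le T$,
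$$D(0,Y(0))\le\mathsf E\Big[\int_0^\zeta(\bar\nu\cdot Y+g)\,dt+Cn|I(\zeta)|+D(\zeta,Y(\zeta))\Big].\tag{5.1}$$
The same holds from any other starting time.

**Proposition 5.1.** *Consider a piece with control $u$, and shift time so that it is $[0,\tau]$. For $y\in\mathsf X$ put $\omega=|y-\phi(0)|$. There is a random state $Y^*$ such that*
$$D(0,y)\le\mathsf ED(\tau,Y^*)+k(u)\tau(\ell+C\sqrt\ell)+C(\omega^2+n),$$
$$\mathsf E|Y^*-\phi(\tau)|^2\le C(\omega^2+n).$$

*Proof.* By Proposition 4.2(iv), for any state $y'$,
$$|D(t,y')-D(\tau,y')|\le C(\tau-t)\big(|y'-\phi(t)|+\tau-t\big).\tag{5.2}$$
Let $t_*=C_1(\omega+\sqrt n)$, with $C_1$ large. If $\tau\le t_*$, take $Y^*=y$. We may therefore assume $t_*<\tau\le Cn$.

Write $k=k(u)$, and let
$$N^+=\{i:v_i(u)>0\},\qquad N^-=\{i:v_i(u)<0\},\qquad Z=\{i\notin A:\bar\nu_i>0\}.$$
Then $A\subset R\cup N^+\cup N^-$, and $\bar\nu$ is supported on $P\cup Z$. If $i\notin A$, then neither $i$ nor $i+1$ is in $R$. If $i\in Z$, then $i\ge2$ and $i-1\notin A$.

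*Step 1: a Lyapunov function.* We smooth a piecewise linear function and exponentiate it, in the spirit of the mollified subsolutions of [DSW07]. Let $\alpha$ solve (3.2). Put $\epsilon=\ell^{-1/2}$ if $k>0$, and $\epsilon=1/2$ if $k=0$. For a small constant $\gamma>0$ define
$$\Theta=(1-\epsilon)\{\theta\in\mathbb R_+^P:\theta\cdot\alpha\le1\}+[-\gamma\epsilon,\gamma\epsilon]^R.$$
We claim that for some $\delta_1\in(0,1)$,
$$\Lambda\le0\text{ on }\Theta,\qquad\Lambda(\theta)\le-\delta_1\epsilon\quad\text{if }\theta\in\Theta,\ |\theta|\ge\gamma\epsilon.\tag{5.3}$$
For $|\theta|\le\delta_0$ this follows from Lemma 3.3(i). Otherwise write $\theta=(1-\epsilon)\theta^0+\theta'$ as in the definition of $\Theta$. Then $|\theta^0|\ge\delta_0/2$ if $\gamma$ is small. Since $\alpha\in\mathcal S$ and $\Lambda$ is continuous, $\Lambda(\theta^0)\le0$. Lemma 3.3(ii) and (iii) give $\Lambda(\theta)\le-\delta_0^3\epsilon/8+2K\gamma\epsilon$, which proves (5.3) for small $\gamma$.

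Let $L=4/(\delta_1\epsilon)$, and for $q\in\mathbb R^R$ set
$$V(q)=\max_{\theta\in\Theta}\Big(\theta\cdot q-\frac L2\|\theta\|^2\Big),\qquad W=e^V.$$
The maximizer $\theta(q)=\nabla V(q)$ is the Euclidean projection of $q/L$ on $\Theta$, so it is $1/L$-Lipschitz. Setting a coordinate to zero preserves membership in $\Theta$, so $\theta_i(q)\ge0$ when $q_i\ge0$. Also
$$V(q)\ge\gamma\epsilon|q|-C\quad\text{for all }q,\qquad V(q)\le\gamma\epsilon|q|\quad\text{for }q\le0.\tag{5.4}$$

The buffers in $R$ will be regulated about the levels
$$b_i=\lceil\alpha_i\ell+C_2(K+1-i)L\rceil\quad(i\in P),\qquad b_i=\lceil\phi_i+\ell^2\rceil\quad(i\in R\setminus P).$$
Here $\phi_i$ is constant on the piece, and $C_2$ is large. Put $q=b-Y_R$, and consider the feedback law that selects a vertex $a$ of $G(u)$ attaining $\Lambda(\theta(q))$.

A jump of type $i$ increases $V$ by at most $\theta_i-\theta_{i+1}+1/L$. An accompanying insertion lowers $q_i$ from $b_i+1$ to $b_i$, and so cannot increase $V$. By (3.4), the drift of $W$ is at most $(\Lambda(\theta(q))+2/L)W$.

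If $|\theta(q)|<\gamma\epsilon$, then $\theta(q)$ is interior to $\Theta$. In that case $q=L\theta(q)$ and $V(q)\le C$. Together with (5.3), this shows that the drift of $W$ is at most
$$-\tfrac12\delta_1\epsilon W+C\epsilon.\tag{5.5}$$

We next show that, if $C_2$ is large, this law serves an empty buffer $i\in R$ only when
$$V(q)\ge\ell+\sqrt\ell.\tag{5.6}$$
At such a state $q_i=b_i$. There are three cases.

- If $i\notin P$, then (5.4) gives (5.6).
- If $i\in P$ and $\alpha_i>0$, then $k>0$ and $L\ge\sqrt\ell$. Testing $\theta=(1-\epsilon)e^i/\alpha_i$ gives
$$V(q)\ge\ell-\sqrt\ell+L\Big(\frac{C_2}{2\alpha_i}-\frac1{2\alpha_i^2}\Big),$$
which implies (5.6).
- Suppose that $i\in P$ and $\alpha_i=0$. For every $j\in P$ with $\alpha_j=0$, the set $\Theta$ has the factor $[-\gamma\epsilon,\infty)$ in coordinate $j$. Thus $\theta_j(q)=\max(q_j/L,-\gamma\epsilon)\le b_j/L$, with equality for $j=i$. All other coordinates of $\theta(q)$ are bounded independently of $C_2$. So $\theta_i-\theta_{i+1}\ge C_2-C$, and (3.4) forces $a_i=0$.

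*Step 2: the interval $[0,t_*]$.* We first bring $Y_R$ near $b$ and empty the buffers in $Z$. For a small $\delta_2>0$ and $i\in R$, put
$$b_i(t)=y_i+(b_i-y_i)t/t_*+\tfrac14\delta_2\min(t,t_*-t).$$
Since $|b_i-y_i|\le\omega+C\ell^2$, we have $|\dot b_i|\le\delta_2/2$ when $C_1$ is large.

By (A3), there is a control $a\in U$, within $C\delta_2$ of $u$, that vanishes off $A\cup Z$, saturates $\Sigma$, and satisfies
$$a_i=\delta_2\mathbf 1\{Y_i>0\}\quad(i\in Z),\qquad v_i(a)=\delta_2\operatorname{sign}(b_i(t)-Y_i)\quad(i\in R).$$
Use this control, with $\delta_2$ so small that $v_i(a)\ge v_i(u)/2$ for $i\in N^+$. By Proposition 4.2(i) and (ii), it has $g=0$.

For $i\in R$ let $f=\cosh\gamma_1(Y_i-b_i(t))$. Insertions do not increase $f$, because $b_i(t)\ge0$. Its drift is at most
$$-\tfrac12\delta_2\gamma_1\big|\sinh\gamma_1(Y_i-b_i(t))\big|+C\gamma_1^2f\le-\delta f+C$$
for a small $\gamma_1>0$ depending only on $\delta_2$. Hence $\mathsf Ef\le C$, and
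$$\mathsf P\{Y_i(t)=0\}\le Ce^{-\delta\min(t,t_*-t)}.$$
For $i\in N^+$ we have $Y_i(t)\ge v_i(u)t/2-|M(t)|$, so $\mathsf P\{Y_i(t)=0\}\le Ce^{-\delta t}$. The expected number of insertions in $R\cup N^+$ during this interval is therefore bounded.

The buffers in $Z$ receive no customers from outside $Z$. At most $K\omega$ services empty them, and until they are empty these services occur at rate at least $\delta_2\min\mu_i$. For large $C_1$ it follows that $\mathsf E|Y_Z(t_*)|\le\omega e^{-\delta t_*}$.

At time $t_*$, insert customers so as to replace $Y_R$ by $Y_R\vee b$. The number inserted has bounded mean and second moment. Now $q(t_*)\le0$. Taking $\gamma\le\gamma_1/K$, we obtain $\mathsf EW(q(t_*))\le C$ from (5.4) and Hölder's inequality.

*Step 3: the interval $[t_*,\tau]$.* Use the feedback law of Step 1. Again $g=0$, and $Y_Z$ does not change. By (5.5), $\mathsf EW(q(t))\le C$. From (5.4),
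$$\mathsf E|q(t)|\le C/\epsilon,\qquad\mathsf P\{|q(t)|\ge w\}\le Ce^{-\gamma\epsilon w}.\tag{5.7}$$
By (5.6) and Markov's inequality,
$$\mathsf E|I_R(\tau)-I_R(t_*)|\le C\tau e^{-\ell-\sqrt\ell}\le Ce^{-\sqrt\ell}.\tag{5.8}$$

Since $u$ is basic, the vector $\int_{t_*}^t(a-u)$ is a fixed linear function of $\int_{t_*}^tv_R(a)$. Consequently
$$\Big|\int_{t_*}^t(v(a)-v(u))\Big|\le C\Gamma(t),\tag{5.9}$$
where
$$\Gamma(t)=|q(t)|+|q(t_*)|+|M(t)|+|M(t_*)|+|I_R(t)-I_R(t_*)|.$$
For $i\in N^+$ this gives $Y_i(t)\ge v_i(u)t/2-C\Gamma(t)$. By (5.7), (5.8) and the martingale bound,
$$\mathsf P\{Y_i(t)=0\}\le Ce^{-\delta\epsilon t}+Ce^{-\sqrt\ell}/t.$$
The integral of the right side over $[\sqrt n,Cn]$ is bounded. So the expected number of insertions in $R\cup N^+$ is again bounded.

*Step 4: stopping.* Let $\zeta$ be the smaller of $\tau$ and the first time that a buffer in $N^-$ is empty. Put $Y^*=Y(\zeta)$. No insertion occurs in $N^-$ up to time $\zeta$, and none occurs in $Z$. Hence $\mathsf E|I(\zeta)|\le C$.

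The number of insertions caused by jumps is at most a Poisson variable of mean $\tau\le Cn$. Splitting according to whether that variable exceeds a large multiple of $n$ gives $\mathsf E|I(\zeta)|^2\le Cn$.

Optional stopping in (5.5) gives $\mathsf EW(q(\zeta\vee t_*))\le Cn$. By (5.4), $\mathsf E|q(\zeta\vee t_*)|^2\le C\ell^2/\epsilon^2\le Cn$. By (5.9),
$$|Y^*-\phi(\zeta)|\le\omega+Ct_*+|M(\zeta)|+|I(\zeta)|+C\Gamma(\zeta)\mathbf 1\{\zeta\ge t_*\}.$$
Thus $\mathsf E|Y^*-\phi(\zeta)|^2\le C(\omega^2+n)$.

If $\zeta<\tau$, some $i\in N^-$ has $Y_i^*=0$, while $\phi_i(\zeta)\ge|v_i(u)|(\tau-\zeta)$. Therefore $\tau-\zeta\le C|Y^*-\phi(\zeta)|$. This proves the second assertion of the proposition. With (5.2) it also gives
$$\mathsf ED(\zeta,Y^*)\le\mathsf ED(\tau,Y^*)+C(\omega^2+n).$$

It remains to bound the holding cost. Before $t_*$ we have $\mathsf E\,\bar\nu\cdot Y(t)\le C(\omega+t_*)$, which contributes at most $C(\omega^2+n)$. Afterwards, (5.7) and the choice of $b$ give $\mathsf E\,\bar\nu\cdot Y(t)\le k\ell+C/\epsilon$. The positive values of $k$ are bounded below, so $\tau/\epsilon\le C(k\tau\sqrt\ell+n)$. Substitution in (5.1) completes the proof. □

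Apply Proposition 5.1 to the pieces in succession, starting from $\lfloor x\rfloor$. At the end, $D(T,y)=h(y)\le C|y-\phi(T)|^2$. Also $|\Psi(0,\lfloor x\rfloor)-J(x)|\le Cn$. Writing $\kappa$ for the sum (3.3) along the chosen plan, we obtain
$$h(\lfloor x\rfloor)\le J(x)+\kappa(\ell+C\sqrt\ell)+Cn.\tag{5.10}$$

## 6. The Lower Bound and the Optimal Stocks

Keep the notation of Section 5, and run an optimal policy from $\lfloor x\rfloor$. Dynkin's formula for $h$ gives
$$h(\lfloor x\rfloor)=\mathsf E\Big[\int_0^T(c\cdot\Phi-\eta)\,dt+h(\Phi(T))\Big].$$
Combining this with (4.1) and $h\ge0$, we find
$$\mathcal R:=\mathsf E\int_0^T(\bar\nu\cdot\Phi+g)\,dt\le h(\lfloor x\rfloor)-J(x)+Cn.\tag{6.1}$$
In particular, (5.10) implies $\mathcal R\le Cn\ell$.

Consider a piece $[0,\tau]$ with control $u$ and $\tau\ge n/\ell$. Put $\tau_0=\tau/\ell$ and $\mathcal T=[2\tau_0,\tau-2\tau_0]$. Call an action *wasteful* if some station in $\Sigma_1=\operatorname{supp}\beta(u)$ either idles or serves a buffer outside $A$.

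**Lemma 6.1.** *The expected time in $\mathcal T$ during which the action is wasteful is at most $C\ell^3$.*

*Proof.* We have $\mathcal R/\tau_0\le C\ell^3$. A nonnegative affine function on the piece, whose slope has absolute value at least $\delta$, is at least $\delta\tau_0$ on $[\tau_0,\tau-\tau_0]$. This applies to $z_\sigma$ for $\sigma\in\Sigma_1$, and the definition of $g$ then bounds the idle time.

Now take $l\notin A$ with $s(l)\in\Sigma_1$. Let $\{i,\dots,j\}$ be the maximal segment containing $l$ such that $\bar\nu_{i+1},\dots,\bar\nu_j$ are all positive. The flows under $u$ are equal along this segment, so it is disjoint from $A$. By maximality $\bar\nu_{j+1}=0$, and $\bar\nu_i=0$ if $i>1$. If $i=1$, then $\bar\nu_1=0$ as well, since $v_1(u)=\lambda>0$.

By Proposition 4.2(ii), $r_{i+1}=\dots=r_j=0$. Differentiating and summing gives
$$\dot r_i=c_i-c_{j+1}-\sum_{i'=i}^jm_{i'}\beta_{s(i')},\qquad\bar\nu_{l'}=c_{l'}-c_{j+1}-\sum_{i'=l'}^jm_{i'}\beta_{s(i')}\quad(i<l'\le j).$$
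The first quantity is nonzero by Lemma 4.3(i), and the others are positive. All belong to a fixed finite set, so they are bounded away from zero.

It follows that the expected number of services at buffer $i$ during $[\tau_0,\tau-\tau_0]$ is at most $C\mathcal R/\tau_0$. Also, there is a deterministic $t'\in[\tau_0,2\tau_0]$ with
$$\mathsf E\sum_{i<l'\le j}\Phi_{l'}(t')\le C\mathcal R/\tau_0.$$
Each customer served at $l$ during $\mathcal T$ is counted by one of these two quantities. The expected time spent serving $l$ is $m_l$ times the expected number of such services. □

**Proposition 6.2.** *Let $\theta\in\mathbb R_+^P$ satisfy $\Lambda(\theta)>0$, and put $\hat\theta=\theta/(1-1/\ell)$. Then, with $C$ independent of $\theta$,*
$$\frac1{|\mathcal T|}\int_{\mathcal T}\mathsf Ee^{-\hat\theta\cdot\Phi(t)}\,dt\le\frac{C\ell^5}n.\tag{6.2}$$
*Consequently, for large $n$,*
$$\mathsf E\int_{\mathcal T}\nu\cdot\Phi_P\,dt\ge k(u)\,\tau\,(\ell-7\log\ell).\tag{6.3}$$

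*Proof.* Lemma 3.3(i) gives $|\theta|>\delta_0$. Lemma 3.3(ii) then gives $\Lambda(\hat\theta)\ge\delta_0^3/\ell$.

Let $a$ be an action that is not wasteful. A station that idles, or serves a buffer outside $A$, contributes zero to $\Lambda_a(\hat\theta)$, and does not belong to $\Sigma_1$. If such a station is unsaturated under $u$, let it idle. If it is saturated, let it serve a buffer in $A\setminus P$, which exists by Lemma 4.3(ii). These changes do not increase $\Lambda_a(\hat\theta)$, and they produce a point of $G(u)$. Thus $\Lambda_a(\hat\theta)\ge\delta_0^3/\ell$.

Every action satisfies $\Lambda_a\ge-1$. The function $f(y)=e^{-\hat\theta\cdot y}$ takes values in $[0,1]$ and satisfies $\mathcal D_af=\Lambda_a(\hat\theta)f$. Dynkin's formula and Lemma 6.1 therefore give
$$1\ge\frac{\delta_0^3}\ell\int_{\mathcal T}\mathsf Ef(\Phi(t))\,dt-C\ell^3.$$
This implies (6.2).

Let $\bar Q=|\mathcal T|^{-1}\int_{\mathcal T}\mathsf E\Phi_P\,dt$. By Jensen's inequality, $\theta\cdot\bar Q\ge\ell-6\log\ell$ for large $n$, uniformly in $\theta$. So $\bar Q/(\ell-6\log\ell)$ belongs to $\mathcal S$. Since $|\mathcal T|=\tau(1-4/\ell)$, we obtain (6.3). □

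*Proof of Theorem 3.1(i) and (ii).* The pieces of length less than $n/\ell$ contribute at most $Cn$ to $\kappa\ell$. Sum (6.3) over the other pieces and use (6.1). This gives
$$h(\lfloor x\rfloor)\ge J(x)+\kappa(\ell-7\log\ell)-Cn.\tag{6.4}$$
A basic plan from $x$ scales to a basic plan from $nx$ with the same number of intervals. By (5.10) and (6.4), the sum (3.3) along any basic plan equals
$$\lim_{n\to\infty}\frac{h(\lfloor nx\rfloor)-n^2J(x)}{n\log n}.$$
So it is independent of the plan. Homogeneity follows by scaling, and $\kappa(x)\le C|x|$ follows from $T\le C|x|$. Choosing plans with at most $N_0$ intervals makes the constants in (5.10) and (6.4) uniform in $x$, which proves (ii). □

*Proof of Theorem 3.2.* Scale the plan and its prices by $n$. For large $n$, Proposition 6.2 applies to every piece. By (5.10) and (6.1), $\mathcal R\le(\kappa(x)+o(1))n\ell$. The lower bounds (6.3) sum to the same leading term, so each of them is asymptotically tight.

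Fix a piece with control $u$. Let $X_n=\Phi_P(t)/\ell$, with $t$ independent and uniform on $\mathcal T$. Then $\mathsf E\,\nu\cdot X_n\to k(u)$. Since $\nu>0$ on $P$, the sequence is tight. Any weak limit $X$ satisfies $\mathsf E\,\nu\cdot X\le k(u)$.

If $\theta\in\mathbb R_+^P$ and $\Lambda(\theta)>0$, then (6.2) and Markov's inequality give $\mathsf P\{\theta\cdot X_n<1-\epsilon\}\to0$ for each $\epsilon>0$. Using a countable dense set of such $\theta$, we conclude that $X\in\mathcal S$ almost surely. Hence $X$ is almost surely a minimizer of (3.2).

Each interval of the plan is a finite union of pieces, and $\mathcal T$ fills a fraction $1-o(1)$ of its piece. The theorem follows. □

## 7. Two Examples

**The three-buffer line.** Take $s(1)=s(3)=1$, $s(2)=2$, and cost $|y|$. Assume that $\rho_1<\rho_2<1$, so that $m_2>m_1+m_3$.

To check (A3), we must show that the flows on the blocks can vary the loads of the saturated stations independently. Active buffers outside the blocks carry flow $\lambda$, so by (A1) each saturated station is visited by a block. This suffices when at most one station is saturated. If both are saturated, the block containing buffer 2 carries flow $\mu_2>\lambda$. Were it the only block, station one would have load at most $\mu_2(m_1+m_3)<1$. So there is a second block, and it visits only station one. Thus (A3) holds.

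A violation of (A4) would require a balanced segment that contains buffer 1, avoids buffer 3, and has equation $m_1\beta_1=0$ with $\beta_1\ne0$. So (A4) holds as well.

Let $x=(x_1,0,x_3)$, where
$$0<\frac{x_3}{x_1}\le\frac{\rho_2-\rho_1}{\rho_1(1-\rho_2)}.\tag{7.1}$$
The fluid policy described in [Mey97a, §6] uses the basic controls
$$u^1=\Big(\frac{m_1}{m_2},1,1-\frac{m_1}{m_2}\Big),\qquad u^2=\Big(\frac{m_1}{m_2},1,\frac{m_3}{m_2}\Big)$$
for the durations
$$\tau_1=\frac{m_2m_3x_3}{m_2-m_1-m_3},\qquad\tau_2=\frac{x_1}{\mu_2-\lambda}-\tau_1.$$
Solving (3.1) gives:

| Control | $\nu$ | $\beta$ |
|---|---|---|
| $u^1$ | $(0,\ m_1/m_3,\ 0)$ | $(1/m_3,\ -m_1/(m_2m_3))$ |
| $u^2$ | $(0,\ 0,\ 1)$ | $(0,\ 1/m_2)$ |

To confirm optimality, integrate $\dot z=-\beta$ backward from $z(T)=0$, and define $p$ by $r=0$. Condition (7.1) is equivalent to $m_3\tau_2\ge m_1\tau_1>0$, which gives $z\ge0$. Optimality now follows from (4.2).

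Theorem 3.1(iii) gives $k(u^2)=0$. For $u^1$ we have $P=\{2\}$ and, for $\theta\ge0$,
$$\Lambda(\theta)=\mu_1(e^{-\theta}-1)+\mu_2(e^\theta-1).$$
This is positive exactly when $\theta>\log(m_2/m_1)$. Therefore
$$\alpha=\frac1{\log(m_2/m_1)},\qquad\kappa(x)=\frac{m_1m_2x_3}{(m_2-m_1-m_3)\log(m_2/m_1)},$$
as stated in the introduction. In the experiment of [Mey97a] with $\rho_1=9/11$, $\rho_2=9/10$ and $m_1=m_3$, the optimal stock is asymptotic to $\log n/\log2.2$.

**A degenerate line.** Take two single-buffer stations in tandem with equal rates $\mu>\lambda$, cost $|y|$, and $x=(n,0)$. Condition (A3) fails at $u=(1,1)$. The optimal fluid population is $n-(\mu-\lambda)t$ up to time $T=n/(\mu-\lambda)$.

Under any policy, the number of departures by time $t$ is at most the minimum of two independent Poisson variables of mean $\mu t$. For $t\ge1$ this minimum has mean at most $\mu t-\delta\sqrt t$. Dynkin's formula for $h$ gives
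$$h(x)\ge J(x)+\delta n^{3/2}-Cn.$$
Thus Theorem 3.1 would be false without a restriction on the rates.

## 8. Conclusions

For a re-entrant line satisfying (A1)–(A4), the first correction to the fluid value function is the holding cost of logarithmic safety stocks. Both the stocks and their cost are determined by the program (3.2). The following questions are not settled here.

1. *What is the true order of the remainder?* When $\kappa(x)>0$, our bounds along the ray through $x$ are of order $n\log\log n$ from below and $n\sqrt{\log n}$ from above.
2. *Can (A2) and (A4) be removed?* They ensure that buffers unused by the fluid plan cannot substitute for a safety stock. Without them the program (3.2) may need to be changed.
3. *Does the expansion extend to routing with random feedback?* The ordering of the buffers is used in both the upper and the lower bound.

## References

[Bäu00] N. Bäuerle, *Asymptotic optimality of tracking policies in stochastic networks*, Ann. Appl. Probab. **10** (2000), 1065–1083.

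[BW01] S. L. Bell and R. J. Williams, *Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy*, Ann. Appl. Probab. **11** (2001), 608–649.

[DSW07] P. Dupuis, A. D. Sezer, and H. Wang, *Dynamic importance sampling for queueing networks*, Ann. Appl. Probab. **17** (2007), 1306–1346.

[GHR03] A. Gajrat, A. Hordijk, and A. Ridder, *Large-deviations analysis of the fluid approximation for a controllable tandem queue*, Ann. Appl. Probab. **13** (2003), 1423–1448.

[Mag00] C. Maglaras, *Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality*, Ann. Appl. Probab. **10** (2000), 897–929.

[Mey97a] S. P. Meyn, *Stability and optimization of queueing networks and their fluid models*, Mathematics of Stochastic Manufacturing Systems, Lectures in Appl. Math. **33**, Amer. Math. Soc., 1997, 175–199.

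[Mey97b] S. P. Meyn, *The policy iteration algorithm for average reward Markov decision processes with general state space*, IEEE Trans. Automat. Control **42** (1997), 1663–1680.

[Mey01] S. P. Meyn, *Sequencing and routing in multiclass queueing networks. Part I: Feedback regulation*, SIAM J. Control Optim. **40** (2001), 741–776.

[Mey03] S. P. Meyn, *Sequencing and routing in multiclass queueing networks. Part II: Workload relaxations*, SIAM J. Control Optim. **42** (2003), 178–217.

[Mey05] S. P. Meyn, *Dynamic safety-stocks for asymptotic optimality in stochastic networks*, Queueing Systems **50** (2005), 255–297.

[Mey08] S. P. Meyn, *Control Techniques for Complex Networks*, Cambridge University Press, 2008.

[Pul95] M. C. Pullan, *Forms of optimal solutions for separated continuous linear programs*, SIAM J. Control Optim. **33** (1995), 1952–1977.

[Sen89] L. I. Sennott, *Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs*, Operations Res. **37** (1989), 626–633.

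[SW15] E. Shindin and G. Weiss, *Structure of solutions for continuous linear programs with constant coefficients*, SIAM J. Optim. **25** (2015); arXiv:1403.2186.

[Wei08] G. Weiss, *A simplex based algorithm to solve separated continuous linear programs*, Math. Program. **115** (2008), 151–198.
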